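# A Short Proof of the Jacobian Bounds for Random Oscillators Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the two theorems of Ceni et al. (2024) on the Random Oscillators Network (RON): the bound on the Euclidean norm of its Jacobian, and the inclusion of the Jacobian's eigenvalues in a union of disks. Both follow from one pair of inequalities, read directly off the linearised update in the manner of Gershgorin. The argument has three advantages. 1) It needs neither block-matrix norm lemmas nor the Bauer–Fike theorem. 2) It keeps the original constants and adds no hypothesis. 3) The same inequalities give a disk radius that is never larger than the original one and is attained by a family of one-oscillator networks. We also show by example that a necessary condition for stability, stated alongside the two theorems, does not hold.

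## 1 INTRODUCTION

Reservoir Computing processes time series by feeding them to a fixed recurrent system and training only a readout (Lukoševičius and Jaeger, 2009). Since training never adjusts the recurrent system, its response to perturbations has to be controlled through its hyperparameters. This response is governed by the Jacobian of the state update.

Ceni et al. (2024) proposed a reservoir of heterogeneous damped oscillators, the Random Oscillators Network (RON). Their main theoretical result has two parts: a bound on the norm of the Jacobian (their Theorem 3.1) and a localisation of its eigenvalues (their Theorem 3.2). The original proofs, which are the only ones we know of, use three matrix splittings, two auxiliary lemmas and the Bauer–Fike theorem. All of these can be avoided by applying the Jacobian to a single vector and keeping track of two numbers, the lengths of its position and velocity parts.

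This paper makes three contributions.

- We prove both theorems in full (Theorems 3.1 and 3.2) from the two inequalities (5). The norm bound follows by squaring and adding, and the eigenvalue bound by substituting an eigenvector.

- From the same inequalities we obtain a refined radius for the disks (Proposition 3.4).

- We give a counterexample to Proposition 3.3 of Ceni et al. (2024), on which neither theorem depends (Remark 3.3).

The techniques are classical, and Section 4 credits their sources.

## 2 FROM RANDOM OSCILLATORS NETWORKS TO THEIR JACOBIAN

### 2.1 The model

**Definition 2.1** (RON; Ceni et al., 2024). Fix a step $\tau>0$, stiffness and damping vectors $\gamma,\varepsilon\in\mathbb R^N$, weights $W\in\mathbb R^{N\times N}$ and $V\in\mathbb R^{N\times M}$, and a bias $b\in\mathbb R^N$. Given inputs $u_k\in\mathbb R^M$, the positions $y_k$ and velocities $z_k$ evolve by

$$
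\begin{aligned}
z_{k+1}&=z_k+\tau\big(\tanh(Wy_k+Vu_{k+1}+b)-\gamma\odot y_k-\varepsilon\odot z_k\big),\\
y_{k+1}&=y_k+\tau z_{k+1},
\end{aligned}\tag{1}
$$

where $\odot$ is the entrywise product.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and set

$$
\xi=\max_j|1-\tau\varepsilon_j|,\qquad \eta=\max_j|1-\tau^2\gamma_j|,\qquad \sigma=\|W\|,\qquad \gamma_{\max}=\max_j|\gamma_j|.
$$

The oscillators of Ceni et al. have nonnegative stiffness, so this $\gamma_{\max}$ agrees with theirs. The absolute value lets us cover arbitrary signs as well. We abbreviate $g=\gamma_{\max}+\sigma$.

### 2.2 The linearised update

Fix any state and input, and let $J$ be the Jacobian of (1) with respect to $(y_k,z_k)$. Consider the diagonal matrices

$$
D=I-\tau^2\operatorname{diag}(\gamma),\qquad E=I-\tau\operatorname{diag}(\varepsilon),\qquad S=\operatorname{diag}\big(1-\tanh^2(Wy_k+Vu_{k+1}+b)\big).
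$$

By the chain rule, $J$ sends $(y,z)\in\mathbb C^N\times\mathbb C^N$ to the pair $(y',z')$ given by

$$
z'=Ez+\tau\big(SW-\operatorname{diag}(\gamma)\big)y,\tag{2}
$$

$$
y'=y+\tau z'=Dy+\tau^2SWy+\tau Ez.\tag{3}
$$

## 3 LINEAR STABILITY ANALYSIS

This section derives the basic estimate and states the results. The proofs are completed in Appendices A–C.

Besides the triangle inequality, we use only that, for $c,v\in\mathbb C^N$,

$$
\min_j|c_j|\,\|v\|\le\|\operatorname{diag}(c)v\|\le\max_j|c_j|\,\|v\|.\tag{4}
$$

This is immediate from $\|\operatorname{diag}(c)v\|^2=\sum_j|c_j|^2|v_j|^2$. In particular, $\|D\|\le\eta$, $\|E\|\le\xi$ and $\|S\|\le1$. Writing $p=\|y\|$ and $q=\|z\|$, we read off from (2)–(3) that

$$
\boxed{\;\|y'-Dy\|\le\tau^2\sigma\,p+\tau\xi\,q,\qquad \|z'-Ez\|\le\tau g\,p.\;}\tag{5}
$$

Applied to an arbitrary vector, (5) gives the first theorem.

**Theorem 3.1** (Ceni et al., 2024). *At every state and input,*

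$$
\|J\|\le\max(\eta+\tau^2\sigma,\ \xi)+\tau\max(\xi,\ \gamma_{\max}+\sigma).\tag{6}
$$

*If moreover $\gamma_{\max}\ge1$ and $0\le\tau\varepsilon_j\le2$ for all $j$, then the right-hand side differs from $1+\tau g$ by at most $\tau^2g$. In particular, for fixed $W,\gamma,\varepsilon$ with $\min_j\varepsilon_j>0$ and $\gamma_{\max}\ge1$, as $\tau\to0$ the bound becomes*

$$
\|J\|\le1+\tau(\gamma_{\max}+\sigma)+O(\tau^2).\tag{7}
$$

Applied to an eigenvector, (5) gives the second.

**Theorem 3.2** (Ceni et al., 2024). *At every state and input, each eigenvalue of $J$ lies within distance*

$$
C=\tau^2\sigma+\tau\max(\xi,\ \gamma_{\max}+\sigma)
$$

*of some point of $\Lambda=\{1-\tau^2\gamma_j,\ 1-\tau\varepsilon_j: 1\le j\le N\}$.*

These disks contain the spectrum, but they may extend far beyond it. Stability therefore does not force them to lie inside the unit disk.

**Remark 3.3** (A counterexample). Proposition 3.3 of Ceni et al. (2024) asserts that an asymptotically stable input-free RON satisfies $C\le1$. There the condition is written as two bounds on $\sigma$, one for each branch of the maximum.

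Take $N=1$, $\tau=\gamma=\varepsilon=1$, $W=1/2$, and zero bias and input. Then (1) becomes

$$
y_{k+1}=\tanh(y_k/2),\qquad z_{k+1}=\tanh(y_k/2)-y_k.
$$

Thus $|y_{k+1}|\le|y_k|/2$ and $|z_{k+1}|\le|y_k|$, so the origin is globally exponentially stable. Yet $\xi=0$ and $C=2$.

What remains true is that $C\le1$ is necessary for the disks themselves to fit inside the closed unit disk.

Finally, combining the two inequalities of (5) replaces the maximum in $C$ by a geometric mean. This refinement is not needed for the two theorems.

**Proposition 3.4** (Refined radius). *Theorem 3.2 holds with $C$ replaced by*

$$
R=\tfrac12\Big(\tau^2\sigma+\sqrt{\tau^4\sigma^2+4\tau^2\xi g}\Big)\ \le\ \tau^2\sigma+\tau\sqrt{\xi g}\ \le\ C.
$$

*For every $\tau>0$ and $\sigma,\xi\ge0$, there is a one-oscillator RON with these values whose Jacobian at zero state and input has an eigenvalue at distance exactly $R$ from $\Lambda$.*

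For example, suppose $\varepsilon_j=1/\tau$ for all $j$, a case that includes the leaky echo state network. Then $R=\tau^2\sigma$, whereas $C=\tau^2\sigma+\tau(\gamma_{\max}+\sigma)$.

## 4 RELATED WORKS

**The original proof.** The closest work is Ceni et al. (2024), to whom Theorems 3.1 and 3.2 are due. We have added only the explicit remainder $\tau^2g$ to their statements.

For the norm, they first bound block-diagonal and block-antidiagonal matrices (their Lemma B.1), and then split $J$ into two such matrices. For the eigenvalues, they split $J$ a second time, into a diagonal matrix and a perturbation. They bound the perturbation through a third splitting (their Lemma E.2), and conclude with the theorem of Bauer and Fike (1960).

The elementary bounds on the individual blocks are common to their argument and ours. Here they are made once, in (5), and the remaining steps are replaced as shown in Table 1. The saving is greater for Theorem 3.2, since the original proof of Theorem 3.1 was already elementary.

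*Table 1: What each proof needs after the individual blocks are bounded.*

| | Ceni et al. (2024) | This paper |
|---|---|---|
| Norm bound (6) | one splitting, both parts of Lemma B.1 | $2pq\le p^2+q^2$ |
| Eigenvalue disks | two further splittings, Lemmas B.1 and E.2, Bauer–Fike | an eigenvector with $\max(p,q)=1$ |

**Eigenvalue inclusion.** Normalising an eigenvector by its largest component is the idea behind the theorem of Gershgorin (1931), which Feingold and Varga (1962) extended to block matrices. Appendix B adapts their idea without invoking their theorem. Their inclusion regions are defined through the resolvents of the diagonal blocks, so the block $D+\tau^2SW$ would need a further perturbation estimate to produce disks. Placing $\tau^2SW$ on the right-hand side of (5) removes that step. Multiplying two row inequalities, as in Appendix C, is the device behind the ovals of Brauer (1947).

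**Norms of block matrices.** Bounding a partitioned matrix through the norms of its blocks is a standard technique, known as norm compression (Bhatia and Kittaneh, 1990; Audenaert, 2007). The computation in Appendix A is an elementary instance of it, carried out in full.

**Oscillator networks.** Rusch and Mishra (2021) estimate the Jacobian of the related coRNN model one block row at a time, in the $\infty$-norm. Stölzle and Della Santina (2024) prove global stability for a continuous-time oscillator network by a Lyapunov argument, under positive-definiteness assumptions. These results concern other models and are not used here.

## 5 CONCLUSION AND FUTURE WORKS

The norm bound and the eigenvalue disks for RON both follow in a few lines from the inequalities (5), with no appeal to matrix perturbation theory. The same inequalities refine the radius of the disks. All of these are upper estimates, and Remark 3.3 shows that requiring them to be small is not necessary for stability. Finding useful necessary conditions in terms of the hyperparameters is a natural next step.

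## A Proof of Theorem 3.1

Let $\alpha=\max(\eta+\tau^2\sigma,\xi)$ and $\beta=\tau\max(\xi,g)$. By (5), $\|y'\|\le\alpha p+\beta q$ and $\|z'\|\le\beta p+\alpha q$. For a unit vector $(y,z)$ we have $2pq\le p^2+q^2=1$, so

$$
\|y'\|^2+\|z'\|^2\le\alpha^2+\beta^2+4\alpha\beta\,pq\le(\alpha+\beta)^2 .
$$

This proves (6).

Under the additional hypotheses, $\xi\le1\le g$, so $\beta=\tau g$. Also $|\eta-1|\le\tau^2\gamma_{\max}$, which together with $\xi\le1$ gives $|\alpha-1|\le\tau^2g$. If all $\varepsilon_j$ are positive, then $0\le\tau\varepsilon_j\le2$ for all small $\tau$, and (7) follows. ∎

## B Proof of Theorem 3.2

Let $\mu$ be an eigenvalue of $J$. Let $d$ be its distance from $\Lambda$, which is the set of diagonal entries of $D$ and $E$. Scale an eigenvector $(y,z)$ so that $\max(p,q)=1$. Since $(y',z')=(\mu y,\mu z)$, inequalities (4) and (5) give

$$
dp\le\|(\mu I-D)y\|\le\tau^2\sigma p+\tau\xi q,\qquad dq\le\|(\mu I-E)z\|\le\tau gp.\tag{8}
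$$

Both right-hand sides are at most $C$, and one of the left-hand sides equals $d$. Hence $d\le C$. ∎

## C Proof of Proposition 3.4

Keep the notation of Appendix B. We may assume $d>0$. Then $p>0$, since otherwise the second inequality in (8) would force $q=0$ too. Multiplying the first inequality by $d$ and inserting the second gives

$$
d^2p\le\tau^2\sigma\,dp+\tau^2\xi g\,p.
$$

So $d$ is at most the larger root of $t^2-\tau^2\sigma t-\tau^2\xi g$, which is $R$. The stated bounds on $R$ follow from $\sqrt{s+t}\le\sqrt s+\sqrt t$ and $\sqrt{\xi g}\le\max(\xi,g)$.

For equality, take $N=1$, $W=-\sigma$, $b=0$ and $\tau^2\gamma=\tau\varepsilon=1+\xi$. Then $\Lambda=\{-\xi\}$. At zero state and input we have $S=1$, so

$$
J=-\xi I-\begin{pmatrix}\tau^2\sigma&\tau\xi\\ \tau g&0\end{pmatrix}.
$$

The last matrix has characteristic polynomial $t^2-\tau^2\sigma t-\tau^2\xi g$. Hence $-\xi-R$ is an eigenvalue of $J$. ∎
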